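# A PATH-FOLLOWING METHOD WITH ALMOST LINEAR MEMORY FOR TAME CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We present a randomized path-following method that minimizes a tame convex function over a known compact convex subset of $\mathbb R^n$, using exact function values and a re-readable random string. Tameness is measured by a number of pieces $\kappa$. For semialgebraic programs, $\kappa$ is at most quadratic in the algebraic degree. No differentiability or self-concordance is assumed, and no condition number appears. For each fixed $\delta>0$, relative accuracy $\varepsilon$ is reached with a number of evaluations polynomial in $n$, $\log(1/\varepsilon)$ and $\log\kappa$. The memory is $O(n^{1+\delta}L^3+\log\kappa)$ bits, where $L=O(\log(n/\varepsilon)+\log\log\kappa)$. The idea is to store one affine plane of small dimension and to recompute the metric of a level set from the curvature met along that plane.

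*AMS 2020 Subject Classification:* 90C25, 90C60, 68Q25, 52A41.

*Key words:* linearly constrained convex programming, path-following method, limited memory, oracle complexity, semialgebraic optimization.

## 1. INTRODUCTION

Kebbiche and Benterki [15] proposed a weighted path-following method for linearly constrained convex programming with two attractive features. It carries only a few vectors between iterations, since its metric is rebuilt from the Hessian at the current point. Its iteration bound also contains no regularity constant of the objective. However, the proof of their Lemma 4.3 identifies the new dual slack with its linearization, which is exact for quadratic objectives but not in general. The standard theory for other objectives requires a condition such as self-concordance [21]. We ask whether a method that rebuilds its metric from few stored vectors can be polynomial without any such condition.

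Woodworth and Srebro [24] posed a closely related question in terms of memory. The subgradient method uses $O(n\log(1/\varepsilon))$ bits and $O(\varepsilon^{-2})$ queries. Cutting plane methods are polynomial in $n$ and $\log(1/\varepsilon)$, but store about $n^2$ numbers. The recursive methods of [5] need exponentially many queries when their memory is reduced to $n^{2-c}$. Linear systems can be solved in polynomial time and almost linear space [17].

On the negative side, subquadratic memory costs a polynomial factor in the number of queries [4, 7, 19, 20]. For feasibility problems with a separation oracle, it can cost a superpolynomial factor [3, 25]. We know of no earlier method with memory $n^{2-c}$ and polynomial query complexity for minimizing even the largest eigenvalue of an affine matrix given by an oracle.

We obtain polynomial query complexity with memory $n^{1+\delta}$, up to logarithmic factors, for every bounded semialgebraic convex program of degree at most $2^{n^{1+\delta}}$. This includes largest eigenvalues, sums of $n$ Euclidean norms, and maxima of exponentially many convex polynomials. The general statement is Theorem 4.2. It falls short of the question in [24] in three respects: the objective must be tame, the method uses a re-readable random string, and $\delta>0$ is fixed. The degree of the polynomial is exponential in $1/\delta$.

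Blanchard [3, Section 3.1] observed that a random subspace of small dimension meets all the facets of a cube. We prove that a suitably placed random plane sees enough curvature to round any tame convex body. The difficulty is that the position of the plane depends on its random directions. We remove this dependence by an entropy argument, related to mergers [11] and to Bourgain's induction for Besicovitch sets of planes [6]. Kinks are handled by an elementary estimate in the spirit of Alberti's rank-one theorem [1].

Section 2 describes a basic method of centers, and Section 3 gives its limited memory version. Section 4 contains the proofs. Section 5 treats examples, and Section 6 lists open questions.

We write $|x|$ for the Euclidean norm, $|X|_F$ for the Frobenius norm, and $\mathbb B(x,r)$ for a closed ball. The density of $N(0,s^2I)$ is $\gamma_s$. The letters $Z,Z_0,Z'$ denote independent standard Gaussian vectors. We use relative entropy $\mathrm{KL}$, mutual information $\mathcal I$ and Pinsker's inequality as in [8].

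## 2. A METHOD OF CENTERS

We consider the problem

$$(P)\qquad f^*=\min\{f(x):x\in F\},$$

where $F$ is a known compact convex set and $f:F\to[0,1]$ is convex and continuous. The linearly constrained case is $F=\{x:Ax=b,\ x\ge0\}$, assumed bounded. After an affine change of variables in the affine hull of $F$, we may suppose that $\mathbb B(0,1)\subset F\subset\mathbb B(0,n)$.

We use the memory model of [19, 24], with function values only. Between two queries the algorithm retains a bounded number of bits. It may query any point of $F$, and computation between queries is free. The description of $F$ and a random string are read-only and are not charged to the memory. We take the string to be infinite, so that it supplies real random variables.

Put $K_\lambda=\{x\in F:f(x)\le\lambda\}$. The gauge of a convex body $K$ about an interior point $c$ is $y\mapsto\inf\{s>0:c+y/s\in K\}$.

**Definition 2.1.** A convex function $p$ on $\mathbb R^n$ is *$\kappa$-tame* if the following holds for every direction and almost every line with that direction. After at most $\kappa$ points are removed from the line, the restriction of $p$ to each remaining interval is $C^2$ with monotone second derivative. Problem $(P)$ is *$\kappa$-tame* if the gauge of every $K_\lambda$, $\lambda>f^*$, about every interior point is $\kappa$-tame.

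This notion is affine invariant. We assume that a bound $\kappa\ge4$ is known. Section 5 gives such bounds.

We use two classical facts.

**(F1)** [14] If a convex body $K$ has centroid $0$ and covariance $I$, then $\mathbb B(0,1)\subset K\subset\mathbb B(0,n+1)$.

**(F2)** [18, 22] Suppose $\mathbb B(0,1)\subset K\subset\mathbb B(0,R)$. Start the lazy ball walk, with a suitable inverse polynomial radius, from a density at most twice the uniform one. After $\operatorname{poly}(n,R,1/\xi)$ steps it is within total variation $\xi$ of the uniform law.

Applying (F2) successively to the bodies $K\cap\mathbb B(0,2^{i/n})$ gives an almost uniform point of $K$. This needs only a constant number of stored vectors.

The following scheme combines Huard's method of centers [13] with sampling, as in [2].

**Basic Algorithm**

*Initialization.* Let $0<\varepsilon\le1/2$, $\lambda=1$, $c=0$, $B=I$.

While $\lambda-f(c)>\varepsilon/(9n)$ do:

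1. Decrease $\lambda$ by a dyadic number between $(\lambda-f(c))/4$ and $(\lambda-f(c))/2$.
2. Sample $K_\lambda$, using coordinates centered at $c$ in which $B$ is the identity. Replace $c$ by the sample mean. Let $T$ be half the Cholesky factor of the sample covariance.
3. Replace $B$ by $(TT^t)^{-1}$.

Return $c$.

With enough samples, (F1) gives, after step 2,

$$\mathbb B(0,1)\subset T^{-1}(K_\lambda-c)\subset\mathbb B(0,8n).\tag{2.1}$$

**Remark 2.1.** The matrix $T$ need not be stored, because its entries can be recomputed by replaying the walks. But it refers to the previous $B$, which refers to the previous $T$, and so on. The cost of recomputation would multiply at each iteration. We need a replacement for step 3 that refers to no earlier matrix.

## 3. A LIMITED MEMORY METHOD

Fix an integer $d\ge2$. Constants in $O(\cdot)$ may depend on $d$. Put

$$L=\left\lceil\log_2\frac{n\log_2\kappa}{\varepsilon}\right\rceil,\qquad P=\lceil Cn(L+\log_2\kappa)\rceil,$$

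where $C=C(d)$ is sufficiently large.

**Choice of the parameters.** Let $\omega_0=1$ and $\omega_b=\omega_{b-1}^2P^{-9}$ for $1\le b\le d$. Set

$$\omega=\omega_d,\quad\mu=P^{-5},\quad\alpha=\omega^2,\quad\ell=\omega^5,\quad\nu=\ell^3,\quad\Lambda=\ell^{-10},\quad N=\ell^{-170}.$$

Let $r_i=4^{-i}\ell$, and let $m$ be the first index with $r_m\le\ell^{14}/\kappa$. Finally, set

$$h_0=\frac{r_m}{2P\Lambda^2},\quad q=\left\lceil\left(10^7n\ln\frac{P^3}{\nu}\right)^{1/d}\right\rceil+2,\quad g=\left\lceil50\ln\frac1{\mu\ell}\right\rceil,\quad k=gdq.$$

For large $C$ we have

$$\omega\le P^{-27},\qquad k\le P,\qquad m\le\ln\frac1{h_0}\le\frac P{3n}.\tag{3.1}$$

Moreover, $k=O(n^{1/d}L^2)$, $N=P^{O(1)}$ and $\log P=O(L)$.

**The plane.** Suppose that (2.1) holds. Let $p_0$ be the gauge of $K_\lambda$ about $c$, and put $p(y)=p_0(Ty)$. Then $p$ is convex, $1$-Lipschitz and $\kappa$-tame, and $p(y)\ge|y|/(8n)$.

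Draw independently:

- a standard Gaussian $n\times k$ matrix $V$;
- a uniform unit vector $v$;
- a uniform point $z$ of the cube $|z_i|\le1/(16n^{3/2})$.

With $\theta\sim N(0,I_k)$, define

$$G(x)=\mathbb E_{\theta,Z}\,p(x+V\theta+\ell Z),\qquad x(V,z)=\arg\min_x\left\{G(x)+\frac\mu2|x|^2-z^tx\right\}.\tag{3.2}$$

The plane is $\theta\mapsto\tilde x+V\theta$, where $\tilde x=x(V,z)+\nu Z_0$.

**The matrix.** Put

$$e(y,h)=\frac{\nabla p(y+hv)-\nabla p(y-hv)}{2h}.$$

For $1\le j\le N$, read from the random string a vector $\theta_j\sim N(0,I_k)$ and a number $h_j\in[h_0,1]$ with density proportional to $1/h$. Set

$$y_j=\tilde x+V\theta_j,\qquad\widehat B=\sum_{j=1}^N\left[\nabla^2p(y_j)+e(y_j,h_j)e(y_j,h_j)^t\right].\tag{3.3}$$

The derivatives exist almost surely, by Alexandrov's theorem [12].

Write the same formula with $p_0,T\tilde x,TV,Tv$ in place of $p,\tilde x,V,v$. It defines a matrix $B$ with $T^tBT=\widehat B$. Evaluating this formula requires neither $T$ nor the previous $B$.

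A *probe* consists of $\lambda$, $c$, the arrays $T\tilde x,TV,Tv$, and a position in the random string. The arrays are stored to accuracy $2^{-2C_1L}$, where $C_1$ is a large constant chosen after $C$. When the probe is used, $T\tilde x$ and $TV$ are perturbed by fixed Gaussian noise of standard deviation $2^{-C_1L}$, read from the string. The *matrix of the probe* is the above $B$, evaluated by finite differences (Lemma 4.7) and truncated to $O(L)$ bits per entry.

**Algorithm**

Run the Basic Algorithm, keeping $B$ and $T$ implicit, with step 3 replaced by the following.

3′. Generate independent probes until the matrix $B'$ of one of them satisfies

$$T^tB'T\succ I,\qquad\operatorname{tr}(T^tB'T)\le N^3.\tag{3.4}$$

Keep this probe, set $B=B'$, and erase the previous probe. Abort if $CL$ consecutive attempts fail.

## 4. CONVERGENCE OF THE ALGORITHM

Until Theorem 4.1 we condition on $K_\lambda,c,T$ satisfying (2.1). Let $H$ be the distributional Hessian of $p$. It is a positive semidefinite matrix measure, and its absolutely continuous part has density $\nabla^2p$. Put $H_s=H*\gamma_s$. Gaussian integration by parts gives

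$$H_s(y)=s^{-1}\mathbb E[\nabla p(y+sZ)Z^t],\qquad H_s\preceq I/s,\qquad\operatorname{tr}H_s\le\sqrt n/s.\tag{4.1}$$

**Lemma 4.1.** *For every $y$ and $s,\sigma>0$:*

1) $\operatorname{diam}\partial p(\mathbb B(y,s/2))\le28s\operatorname{tr}H_s(y)$.

2) *The second largest eigenvalue $\xi_2$ of $H_s(y+\sigma Z)$ satisfies $\mathbb E\xi_2^2\le n/\sigma^2$. (Set $\xi_2=0$ if $n=1$.)*

*Proof.* 1) Take $a\in\partial p(y)$ and put $R(w)=p(y+w)-p(y)-a^tw\ge0$. Convexity and (4.1) give $\mathbb ER(sZ)\le s^2\operatorname{tr}H_s(y)$. For a unit vector $u$, Jensen's inequality conditional on $u^tZ$ gives

$$\mathbb ER(sZ)\ge\Pr(u^tZ\ge1)\,R(su).$$

Hence $0\le R\le7s^2\operatorname{tr}H_s(y)$ on $\mathbb B(0,s)$. The subgradients of $R$ on the half ball therefore have norm at most $14s\operatorname{tr}H_s(y)$.

2) Put $\varphi=p*\gamma_s$ and $W=(\Delta\varphi\,I-\nabla^2\varphi)\nabla\varphi$. Then $|W|\le\Delta\varphi$ and

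$$\operatorname{div}W=(\Delta\varphi)^2-|\nabla^2\varphi|_F^2\ge2\xi_2^2.$$

Two integrations by parts give

$$2\mathbb E\xi_2^2\le\sigma^{-1}\mathbb E[|Z|\,\Delta\varphi]\le\sigma^{-2}(n+1).\qquad\square$$

The measure $H$ may be concentrated on a set that sampling never meets. The next lemma replaces it by the bounded field

$$M(y)=\nabla^2p(y)\,1_{\{\operatorname{tr}\nabla^2p(y)\le\Lambda^4\}}+\int_{h_0}^1\frac{ee^t}{1+|e|}\,1_{\{|e|\le\Lambda^4\}}\frac{dh}h,\qquad e=e(y,h).$$

To allow for rounding, we assume only that $1/2\le|v|\le2$ and that $\Pr(|a^tv|<\alpha)\le4\alpha\sqrt n$ for every unit vector $a$.

**Lemma 4.2.** 1) *For all $s>0$, $\operatorname{tr}(M*\gamma_s)\le P/s$.*

2) *There is a function $\mathrm{err}\ge0$, depending on $v$, such that for every $y$*

$$H_\ell(y)\preceq P^2\alpha^{-2}(M*\gamma_\ell)(y)+\mathrm{err}(y)I,\qquad\mathbb E_v\,\mathrm{err}(y)\le P^2\alpha\operatorname{tr}H_\ell(y)+\ell.$$

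*Proof.* 1) The field $e(\cdot,h)$ is an average of translates of $Hv$, and $|Hv|\le2\operatorname{tr}H$ as measures. Hence

$$|e(\cdot,h)|*\gamma_s\le2\sqrt n/s.\tag{4.2}$$

The claim follows from (4.1) and (3.1).

2) Put $O_i(w)=\operatorname{diam}\partial p(\mathbb B(w,r_i))/r_i$, so that $O_0\le2/\ell\le\Lambda$. For $1\le i\le m$, let $E_i$ be the set where $i$ is the first index with $O_i>\Lambda$. Let $E_\infty$ be the remaining set. We bound the contribution of each set to $H_\ell(y)$.

*The set $E_\infty$.* Let $\mathcal Z$ be the union of $\{\operatorname{tr}\nabla^2p>\Lambda^4\}$ and a null set carrying the singular part of $H$. Off $\mathcal Z$, the measure $H$ is dominated by $M$.

Consider a line parallel to the $j$th axis, with at most $\kappa$ breakpoints as in Definition 2.1. The points of $E_\infty$ within $r_m$ of a given breakpoint carry $H_{jj}$-mass at most $4\Lambda r_m$, because $O_{m-1}\le\Lambda$ at such a point. At the other points of $E_\infty$, monotonicity and $O_m\le\Lambda$ show that the second derivative along the line is at most $\Lambda$. Integrating over the lines, summing over $j$, and applying Markov's inequality to $\mathcal Z$, we get

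$$\operatorname{tr}\big((1_{E_\infty\cap\mathcal Z}H)*\gamma_\ell\big)(y)\le\frac{4n\kappa\Lambda r_m}\ell+\frac{n\Lambda\sqrt n}{\ell\Lambda^4}\le5n\ell^3.$$

*The set $E_i$.* Put $r=r_i$, $s=r/P$ and $F_i=E_i+\mathbb B(0,r)$. Let $Y\sim N(y,(\ell^2-s^2)I)$ and $X=H_s(Y)$. The contribution of $E_i$ is $\mathbb E[((1_{E_i}H)*\gamma_s)(Y)]$.

Outside $\mathbb B(0,r)$ we have $\gamma_s\le2^{n/2}\exp(-P^2/4)\gamma_{\sqrt2s}$. Also $1/s\le\exp(P)$. The contribution is thus at most

$$\mathbb E[X1_{\{Y\in F_i\}}]+\ell^3I.$$

If $Y\in F_i$, then

$$\operatorname{diam}\partial p(\mathbb B(Y,2r))>\Lambda r,\qquad\operatorname{diam}\partial p(\mathbb B(Y,3r))\le4\Lambda r.\tag{4.3}$$

By Lemma 4.1, the first inequality forces $\operatorname{tr}H_{4r}(Y)\ge\Lambda/112$. Markov's inequality then gives $\Pr(Y\in F_i)\le\ell^8$.

Let $\xi_1\ge\xi_2$ be the two largest eigenvalues of $X$, and let $a$ be a unit eigenvector for $\xi_1$. Lemma 4.1 and the Cauchy–Schwarz inequality give

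$$\mathbb E[(\xi_2+1)1_{\{Y\in F_i\}}]\le2\sqrt n\,\ell^3.\tag{4.4}$$

Now fix $Y\in F_i$. A standard normal variable is a mixture of uniform variables on $[-\rho,\rho]$, where $\rho$ has the $\chi_3$ distribution. Let $Z_\perp$ be a standard Gaussian vector in $v^\perp$, and write $e=e(Y+sZ_\perp,s\rho/|v|)$. Then

$$Xv=\mathbb Ee,\qquad\mathbb E|e|\le2\operatorname{tr}X\le2n\xi_1.$$

Let $\mathcal G$ be the event $\{|Z_\perp|\le P,\ \Lambda^{-2}\le\rho\le P\}$. By (4.3), $|e|\le4\Lambda P/\rho$ whenever $|Z_\perp|,\rho\le P$. In all cases $|e|\le2/(s\rho)$. Therefore $|e|\le\Lambda^4$ on $\mathcal G$, and $\mathbb E[|e|1_{\mathcal G^c}]\le1$.

Put $Q=\mathbb E[1_{\mathcal G}\,ee^t/(1+|e|)]$. Suppose that $|a^tv|\ge\alpha$ and $\xi_1\ge1$. For every unit vector $u$,

$$\alpha\xi_1|a^tu|\le|\mathbb E[u^te\,1_{\mathcal G}]|+2\xi_2+1\le\sqrt{3n\xi_1\,u^tQu}+2\xi_2+1.$$

Squaring and using $X\preceq\xi_1aa^t+\xi_2I$, we obtain

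$$X\preceq6n\alpha^{-2}Q+13\alpha^{-2}(\xi_2+1)I.\tag{4.5}$$

This also holds trivially if $\xi_1<1$. If $|a^tv|<\alpha$, we use $X\preceq(\operatorname{tr}X)I$ instead. Since $X$ does not depend on $v$, the expected contribution of this case is at most $4\alpha\sqrt n\operatorname{tr}H_\ell(y)$.

Finally, average over $Y$. The density of $Y+sZ_\perp$ is at most $2\gamma_\ell(\cdot-y)$. The density of $s\rho/|v|$ with respect to $dh/h$ is at most $1$, and this variable lies in $[h_0,1]$ on $\mathcal G$. Thus

$$\mathbb E[Q1_{\{Y\in F_i\}}]\preceq2(M*\gamma_\ell)(y).$$

Summing (4.5) over $i\le m$, with (4.4) and (3.1), proves the claim. $\square$

We next remove the smoothing from $M$, on planes whose directions retain some independent randomness.

**Lemma 4.3.** *For a point $y$ and a matrix $W$ with at least ten columns, there is a number $\Xi(y,W,v)\ge0$ such that*

$$\mathbb E_\theta H_\ell(y+W\theta)\preceq P^2\alpha^{-2}\,\mathbb E_\theta M(y+W\theta)+\Xi I.\tag{4.6}$$

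*If $y$ and $\overline W$ are fixed and $W=\overline W+\omega\Gamma$, with $\Gamma$ standard Gaussian and independent of $v$, then $\mathbb E\Xi\le2P^3\omega$.*

*Proof.* Put $R=M-M*\gamma_\ell$. By Lemma 4.2, (4.6) holds with

$$\Xi=P^2\alpha^{-2}|\mathbb E_\theta R(y+W\theta)|_F+\mathbb E_\theta\,\mathrm{err}(y+W\theta).$$

By (4.1), the second term has mean at most $P^3\alpha/\omega+\ell$.

By Pinsker's inequality, the Gaussian densities with variances $s^2/2$ and $s^2/2+\ell^2$ are at $L^1$ distance at most $\sqrt{2n}\,\ell^2/s^2$. Convolving their difference with $M*\gamma_{s/\sqrt2}$ gives

$$\sup|R*\gamma_s|_F\le P^2\ell^2/s^3.$$

Fix $\theta,\theta'$, and let $\tau$ be the smallest singular value of the matrix with these two columns. The pair $(\Gamma\theta,\Gamma\theta')$ is the sum of a Gaussian pair and an independent pair $(\tau Z,\tau Z')$. Integrating first over $Z,Z'$, we find

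$$\mathbb E_\Gamma\operatorname{tr}\big[R(y+W\theta)R(y+W\theta')\big]\le P^4\ell^4(\omega\tau)^{-6}.$$

Now let $\theta,\theta'$ be independent Gaussian vectors. The number $\sqrt2\,\tau$ is at least the smaller of the distances from one vector to the span of the other. Each distance is a $\chi$ variable with at least nine degrees of freedom, so $\mathbb E\tau^{-6}\le16/105$. The first term of $\Xi$ therefore has mean at most $P^4\ell^2\alpha^{-2}\omega^{-3}=P^4\omega^3$. $\square$

**Lemma 4.4.** 1) *We have $|x(V,z)|\le16n(|V|_F+1)$ and*

$$\mu|x(V,z)-x(V',z)|^2\le2|V-V'|_F.$$

2) *With probability at least $0.95$, $\mathbb E_\theta H_\ell(\tilde x+V\theta)\succeq\mu I$.*

*Proof.* 1) Jensen's inequality gives $G(x)\ge|x|/(8n)$. Also $|z|\le1/(16n)$ and $G(0)\le|V|_F+1$. This proves the first bound. Replacing $V$ by $V'$ changes $G$ uniformly by at most $|V-V'|_F$. Strong convexity then gives the second bound.

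2) The Jacobian of $z\mapsto x(V,z)$ is $(\nabla^2G+\mu I)^{-1}$. Integrating each diagonal entry along the corresponding side of the cube, and using 1), gives

$$\mathbb E\operatorname{tr}(\nabla^2G+\mu I)^{-1}\le512n^{7/2}P\le\frac1{100\mu}.$$

Thus $\nabla^2G(x(V,z))\succeq2\mu I$ with probability at least $0.97$. Finally, $\nabla^2G(x)=\mathbb E_\theta H_\ell(x+V\theta)$ is $2\ell^{-2}$-Lipschitz, and $\nu=\ell^3$. $\square$

Lemma 4.3 cannot be applied directly, because $\tilde x$ depends on $V$. Divide the columns of $V$ into $g$ groups, each consisting of $d$ blocks of $q$ columns. The next lemma shows that a random displacement within one group hides almost all the fine information about the other groups.

**Lemma 4.5.** *Let $V_1,\dots,V_d$ be the blocks of one group, and let $W$ consist of all the other columns. Put*

$$Y=\tilde x+\sum_{b=1}^dV_b\vartheta_b,$$

*where the $\vartheta_b\sim N(0,I_q)$ are independent. There is a random variable $S$ such that $W$, given $S$, is Gaussian with covariance $\omega^2I$, and $\mathcal I(Y;W\mid S)\le10^{-6}$.*

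*Proof.* Put $Y_0=\tilde x$, $Y_b=Y_{b-1}+V_b\vartheta_b$ and $U_b=(V_{b+1},\dots,V_d,W)$.

Let $S_0=z$. Form $S_b$ by adjoining to $S_{b-1}$ the vector $\vartheta_b$ and a copy of $U_b$ with independent Gaussian noise. Choose the noise so that $U_b$ has conditional covariance $\omega_b^2I$. Given $S_b$, the blocks remain independent and Gaussian. Define

$$J_b=\mathcal I(Y_b;U_b\mid S_b).$$

The Gaussian channel bound and Lemma 4.4 give $J_0\le n\ln(P^3/\nu)$. We claim that

$$J_b\le\frac{J_{b-1}}q+\frac2P.\tag{4.7}$$

Let $\sigma=\omega_{b-1}/P$ and $a=Y_{b-1}+\sigma Z'$. By the chain rule,

$$J_b\le\mathcal I(a;U_b\mid S_b)+\mathcal I(Y_b;U_b\mid a,S_b).\tag{4.8}$$

*The first term.* Given $S_b$, the variables $V_1,\dots,V_b,Z_0$ are independent of $U_b$. Conditioning on them can therefore only increase this term. Let $\overline Y$ be the value of $Y_{b-1}$ obtained when $U_b$ is replaced by its conditional mean. Compare the conditional law of $a$ with $N(\overline Y,\sigma^2I)$. Lemma 4.4 bounds the term by

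$$\frac{\mathbb E|Y_{b-1}-\overline Y|^2}{2\sigma^2}\le\frac{\omega_b\sqrt{nk}}{\mu\sigma^2}\le\frac1P.$$

*The second term.* Given $S_{b-1}$, the block $V_b$ has law $N(\overline V_b,\omega_{b-1}^2I)$. Its law given $(Y_{b-1},U_b,S_{b-1})$ has expected relative entropy

$$\mathcal I(V_b;Y_{b-1}\mid U_b,S_{b-1})\le J_{b-1}$$

with respect to this Gaussian law. Conditioning further on $a$ and $S_b$ does not change the law of $V_b$.

For an orthonormal basis $t_1,\dots,t_q$ of $\mathbb R^q$, the vectors $V_bt_i$ are independent under the Gaussian law. Their relative entropies therefore sum to at most that of $V_b$. Average over all bases, and recall that the direction of $\vartheta_b$ is uniform. It follows that the law of $Y_b$ given $(a,Y_{b-1},U_b,S_b)$ has expected relative entropy at most $J_{b-1}/q$ with respect to

$$N\big(Y_{b-1}+\overline V_b\vartheta_b,\ \omega_{b-1}^2|\vartheta_b|^2I\big).$$

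Replace $Y_{b-1}$ by $a$ in this reference law. Since $Z'$ is independent and centered, the expected relative entropy increases by exactly

$$\frac{n\sigma^2}{2\omega_{b-1}^2}\,\mathbb E|\vartheta_b|^{-2}\le\frac1P.$$

The new reference law depends only on $(a,S_b)$. Hence the second term of (4.8) is at most $J_{b-1}/q+1/P$.

This proves (4.7). By the choice of $q$, $J_d\le10^{-7}+4/P\le10^{-6}$. Take $S=S_d$. $\square$

**Lemma 4.6.** *With probability at least $0.9$, we have $\widehat B\succeq2I$ and $\operatorname{tr}\widehat B\le N^3/2$.*

*Proof.* Fix a group. By Lemma 4.5 and Pinsker's inequality, resampling $W$ given $S$ changes the law of $(Y,W)$ by at most $10^{-3}$ in total variation. After resampling, Lemma 4.3 applies conditionally on $(Y,S)$. Therefore

$$\Pr\big(\Xi(Y,W,v)>\mu/4\big)\le10^{-3}+8P^3\omega/\mu\le1/500.$$

Given $(V,\tilde x,v)$, call a value of the coordinates of $\theta$ in group $i$ *bad* if it gives $\Xi>\mu/4$. Let $\beta_i$ be the Gaussian measure of the bad values. With probability at least $0.98$, the average of the $\beta_i$ is at most $1/10$. Assume this event and the event of Lemma 4.4.

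Let $u$ be any unit vector, and put $w(\theta)=u^tH_\ell(\tilde x+V\theta)u$. Then $0\le w\le1/\ell$ and $\mathbb Ew\ge\mu$. Let $\pi$ be the law with density $w/\mathbb Ew$ with respect to the Gaussian law. Its relative entropy is at most $\ln(1/(\mu\ell))\le g/50$.

The groups are independent under the Gaussian law. So the relative entropies of the $g$ group marginals of $\pi$ average at most $1/50$, and their total variation distances from the Gaussian law average at most $1/10$. For some group, the bad values thus have $\pi$-measure at most $1/5$. Integrating (4.6) over the other values for that group gives

$$\tfrac45\mu\le P^2\alpha^{-2}\,u^t\,\mathbb E_\theta M(\tilde x+V\theta)\,u+\tfrac14\mu.$$

The group may depend on $u$, but the conclusion holds for every $u$. Hence

$$\mathbb E_\theta M(\tilde x+V\theta)\succeq\frac{\alpha^2\mu}{2P^2}I\succeq2\ell I.$$

Truncate the two terms of each summand of (3.3) by the indicators used in $M$. Given $(V,\tilde x,v)$, the truncated summands are independent. They have Frobenius norm at most $2\Lambda^8$, and mean at least $(2\ell/P)I$. Their average has root mean square error at most $2\Lambda^8/\sqrt N=2\ell^5$. Thus $\widehat B\succeq(N\ell/P)I\succeq2I$, except with probability $0.01$.

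For the upper bound, each $y_j$ contains the independent summand $\nu Z_0$. By (4.1) and (4.2),

$$\mathbb E\operatorname{tr}\nabla^2p(y_j)\le\sqrt n/\nu,\qquad\mathbb E|e(y_j,h_j)|\le2\sqrt n/\nu.$$

Markov's inequality gives $\operatorname{tr}\widehat B\le2(400N\sqrt n/\nu)^2\le N^3/2$, except with probability $0.01$. $\square$

It remains to carry out the computations in small memory. The use of finite differences at random points follows [16].

**Lemma 4.7.** *With probability at least $0.99$, finite differences of $p_0$ give a symmetric matrix $B'$ with $|T^tB'T-\widehat B|_F\le1/(2n)$. Given the probe, one entry of $B'$ requires $P^{O(1)}$ queries and $O(L+\log\kappa)$ additional bits.*

*Proof.* The singular values of $T$ lie between $2^{-O(L)}$ and $2^{O(L)}$; see the proof of Theorem 4.2. It therefore suffices to compute the entries of $\nabla^2p_0$ to accuracy $2^{-O(L)}$, and those of $\nabla p_0$ to accuracy $h_0^2\,2^{-O(L)}$. By polarization, only directional derivatives in $O(n^2)$ fixed directions are needed.

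Let $\psi$ be the restriction of $p$ to a line through a sample point in one of the corresponding directions, parametrized by length. Because of the summand $\nu Z_0$, the position of the point on this line has conditional density at most $1/\nu$.

The derivative $\psi'$ lies between the backward and forward difference quotients of step $\eta$. The difference of these quotients has integral at most $2\eta$. So the error exceeds $\xi$ with probability at most $2\eta/(\xi\nu)$.

For second derivatives, let $0<\xi<1$. The set where $\psi''>1/\xi$ has length at most $2\xi$. On each interval of Definition 2.1, the function $\min(\psi'',1/\xi)$ has variation at most $1/\xi$. Away from the breakpoints, the second difference quotient is an average of $\psi''$ over an interval of length $2\eta$. Its error therefore exceeds $\xi$ with probability

$$O\big((\xi+\kappa\eta/\xi^2)/\nu\big).$$

A union bound shows that steps $\eta=2^{-O(L+\log\kappa)}$ suffice. Each value $p_0(y)$ is found to $O(L+\log\kappa)$ bits by bisection on the condition $c+y/s\in K_\lambda$. Only a constant number of scalars are kept at this precision. The query points are regenerated from the probe and the random string. $\square$

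**Lemma 4.8.** *Suppose that a deterministic subroutine returns the entries of an $n\times n$ dyadic matrix, each with $O(L)$ bits. Any minor can be computed with $\operatorname{poly}(n,L)$ calls and $O(nL)$ additional bits. If the matrix is positive definite, the same holds for the entries of its Cholesky factor and of the inverse factor, to $O(L)$ bits.*

*Proof.* Clear denominators and work modulo a prime larger than $n$. The trace of any power up to the $n$th is obtained by matrix–vector products, storing two vectors. Newton's identities give the determinant from these traces, as in [9]. A minor has $O(nL)$ bits, so incremental Chinese remaindering recovers it in that space. The entries of the two factors are quotients of minors by square roots of products of leading principal minors. $\square$

We can now state the two main results.

**Theorem 4.1.** *Suppose that $(P)$ is $\kappa$-tame and that (2.1) holds at an iteration. A probe can be generated with $P^{O(1)}$ queries and accesses to entries of $T$. It occupies $O(n^{1+1/d}L^3)$ bits, and its matrix satisfies (3.4) with probability at least $1/2$.*

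*Proof.* The objective in (3.2) is $\mu$-strongly convex and has a $(\mu+1/\ell)$-Lipschitz gradient. The vector

$$\frac{p(x+V\theta+\ell Z)-p(x+V\theta)}\ell\,Z$$

is an unbiased estimate of $\nabla G(x)$, with second moment at most $3n^2$. Stochastic gradient descent with a small step $\eta$ therefore multiplies the mean square error by at most $1-\mu\eta$ and adds at most $3n^2\eta^2$ at each step. In $P^{O(1)}$ steps, with $O(nL)$ bits, it finds $x(V,z)$ to within $\nu/P$ with probability $0.99$. After $\nu Z_0$ is added, the joint law of $V$ and the computed point is within total variation $0.02$ of the law of $(V,\tilde x)$.

We next consider storage. The rounding error is smaller than the added noise by a factor $2^{-C_1L}$. Deleting this error changes the law by at most $P2^{-C_1L}$ in total variation. What remains is an independent translation of $(V,\tilde x)$. By Lemma 4.4, a translation of size $\zeta\le1$ changes its law by $O(\sqrt{\zeta/\mu}/\nu)$. For large $C_1$, these two changes total at most $0.01$. The rounded vector $v$ satisfies the assumptions made before Lemma 4.2.

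Lemmas 4.6 and 4.7 now give (3.4) with probability greater than $1/2$. The probe has $O(nk)$ entries of $O(L)$ bits each. $\square$

**Theorem 4.2.** *Fix $d\ge2$, and suppose that $(P)$ is $\kappa$-tame. In the model of Section 2, the Algorithm returns, with probability at least $2/3$, a point $c\in F$ with $f(c)\le f^*+\varepsilon$. It uses*

$$\big(n\log(2/\varepsilon)\log\kappa\big)^{O(1)}\ \text{evaluations of }f\qquad\text{and}\qquad O\big(n^{1+1/d}L^3+\log\kappa\big)\ \text{bits}.$$

*The implied constants depend only on $d$.*

*Proof.* We maintain (2.1) and $I\preceq T^tBT\preceq N^3I$. Both hold initially with $T=B=I$.

*Progress.* Let $x^*$ be a minimizer. By (2.1), the point $c-(x^*-c)/(8n)$ belongs to $K_\lambda$. Convexity gives

$$\lambda-f(c)\ge\frac{\lambda-f^*}{9n}.$$

So the stopping test is correct, and each iteration multiplies $\lambda-f^*$ by at most $1-1/(36n)$. There are $O(nL)$ iterations.

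Every new level $\lambda'$ satisfies $\lambda'-f^*\ge\varepsilon/(18n)$. Since $K_{\lambda'}$ contains $x^*+(\lambda'-f^*)(F-x^*)$, it contains a ball of radius $\varepsilon/(18n)$. Together with (2.1), this gives the bounds on the singular values of $T$ used in Lemma 4.7.

*The invariant.* By convexity,

$$c+\tfrac12(K_\lambda-c)\subset K_{\lambda'}\subset K_\lambda.$$

In the coordinates defined by the old $B$, the body $K_{\lambda'}$ therefore lies between concentric balls of radii $1/2$ and $8nN^{3/2}$. By (F2), a sample within total variation $P^{-4}$ of the uniform law takes $P^{O(1)}$ steps. Rounding to $O(L)$ bits changes an acceptance decision only if a proposal falls within $2^{-\Omega(C_1L)}$ of the boundary, which has negligible probability.

In isotropic coordinates the samples are bounded, by (F1). Hoeffding's inequality shows that $P^{O(1)}$ samples give the mean and covariance to within $1/10$ in those coordinates, except with probability $P^{-3}$. Then (F1) gives (2.1) for the new $c$ and $T$.

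By Theorem 4.1, step 3′ restores the condition on $B$, except with probability $2^{-CL}$. A union bound over the iterations gives the stated probability.

*Resources.* In the following chain, each object is computed with $P^{O(1)}$ accesses to earlier objects:

$$f\ \to\ B\ \to\ \text{inverse Cholesky factor of }B\ \to\ \text{sample covariance}\ \to\ T.$$

This follows from Lemmas 4.7 and 4.8 and from replaying the walks. Replaying uses the same part of the random string, so the entries are consistent between calls. Test (3.4) is performed with a trace and leading principal minors.

The accepted probe refers only to $f$. Hence the chain has the same length at every iteration, and the total number of queries is $P^{O(1)}$. Each link needs $O(nL+\log\kappa)$ bits, and at most two probes are stored at a time. $\square$

## 5. EXAMPLES

The exponents above are far too large for computation, and we report no numerical experiments. We show instead which programs are covered.

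Say that $(P)$ has *degree at most $D$* if the graph of $f$ and the boundary of $F$ lie in the zero sets of two nonzero polynomials whose degrees sum to at most $D$. Every semialgebraic program has finite degree. The constraints $Ax=b$, $x\ge0$ contribute at most the number of variables to $D$, and a Euclidean ball contributes $2$.

**Lemma 5.1.** *A program of degree at most $D$ is $6D^2$-tame.*

*Proof.* Let $Q(x,t)$ vanish on the graph of $f$, and let $\lambda>f^*$. Divide $Q$ by the largest possible power of $t-\lambda$. Every point with $f=\lambda$ is a limit of points with $f<\lambda$. So the quotient, evaluated at $t=\lambda$, is a nonzero polynomial vanishing on $\{f=\lambda\}$. Hence $\partial K_\lambda$ lies in the zero set of a nonzero polynomial $R$ of degree at most $D$.

The graph of the gauge about $c$ lies in the zero set of $s^DR(c+y/s)$. On almost every line of a given direction, the restriction $\psi$ of the gauge thus satisfies a nonzero equation $S(t,\psi(t))=0$ of degree at most $D$. By continuity, we may take $S$ squarefree and without factors depending only on $t$.

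Then $S$ and $S_s$ are coprime. By Bézout's theorem they have at most $D^2$ common zeros. Between the corresponding values of $t$, the function $\psi$ is analytic and its graph stays on one irreducible component of $S$.

Implicit differentiation gives $\psi'''=W/S_s^5$, where $W$ is a polynomial of degree at most $5D$. On components where $W$ vanishes identically, $\psi''$ is constant on each interval. The other components contain at most $5D^2$ zeros of $W$ in total. Removing these points as well makes $\psi''$ monotone on each interval. $\square$

**Corollary 5.1.** *Fix $\delta>0$. In the model of Section 2, every program $(P)$ of degree at most $2^{n^{1+\delta}}$ can be solved to accuracy $\varepsilon$, with probability at least $2/3$, using $\operatorname{poly}(n,\log(1/\varepsilon))$ function evaluations and $O(n^{1+\delta}\log^3(n/\varepsilon))$ bits.*

*Proof.* Apply Lemma 5.1 and Theorem 4.2 with $d=\max\{2,\lceil1/\delta\rceil\}$. $\square$

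The algorithm needs only a bound on the degree. It does not know the polynomials, and their coefficients play no role. The table lists some objectives, with a polynomial vanishing on the graph of each.

| Objective | Polynomial | Degree at most |
|---|---|---|
| Maximum of $s$ convex polynomials $f_i$ of degree $r$ | $\prod_i(t-f_i)$ | $sr$ |
| Largest eigenvalue of a symmetric affine $s\times s$ matrix $X(x)$ | $\det(tI-X(x))$ | $s$ |
| Sum of $s$ Euclidean norms $N_i$ of affine maps | $\prod_\pm(t-\sum_i\pm N_i)$ | $2^s$ |
| Sum of the singular values $\sigma_i$ of an affine $s\times s$ matrix | $\prod_\pm(t-\sum_i\pm\sigma_i)$ | $2^s$ |
| Lovász extension of a submodular function | product over its linear pieces | $n!$ |

**Remark 5.1.** If $F$ and $f$ are definable in an o-minimal expansion of the real field, then $\kappa$ is finite, by smooth cell decomposition and uniform finiteness [10]. By Wilkie's theorem [23], this includes the entropy problem tested in [15]. Theorem 4.2 then applies, but we claim no explicit bound on $\kappa$ in this generality.

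## 6. CONCLUSION

For tame convex programs, the metric needed to follow the level sets can be recovered, within a polynomial factor, from $n^\delta$ stored vectors up to logarithmic factors. No differentiability or self-concordance is required. In particular, semialgebraic instances of degree at most $2^{n^{1+\delta}}$ cannot give a superpolynomial query lower bound in our model at the memory size of Corollary 5.1.

Three questions remain.

- **Arbitrary convex functions.** Every Lipschitz convex function on a ball is close to one covered by Theorem 4.2, but its oracle is not an oracle for the approximation. Tameness was used only for the set $E_\infty$ in Lemma 4.2 and for the second differences in Lemma 4.7.
- **Removing the factor $n^\delta$.** Recursion (4.7) works with $O(\log n)$ blocks of constant size, but the scales $\omega_b$ then cease to be inverse polynomial.
- **Removing the randomness.** We do not know a deterministic method with the same bounds.
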